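# The Complexity of Triples with Order in Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two maximal ancestral graphs are Markov equivalent exactly when they have the same adjacencies and the same colliders with order. Order is defined by a recursion. We ask how deep this recursion can go, and whether it can be carried out efficiently. We show that the largest order in a graph with $n$ vertices is $\Theta(n^3)$, and that deciding whether a triple has order is NP-complete. Even for a collider known to have order, it is NP-hard to distinguish order one from order greater than $n^3/600$. The equivalence class itself is much simpler. Orders up to $n-3$ suffice to test equivalence, and the joined graph of the class is given by a single reachability computation. Deciding whether an arrowhead belongs to the joined graph is NL-complete.

## 1 INTRODUCTION

Maximal ancestral graphs (MAGs) describe the conditional independence relations that remain when some variables of a directed acyclic graph (DAG) are marginalized and others are conditioned on (Richardson and Spirtes, 2002). For DAGs, the Markov equivalence class is determined by the adjacencies and the unshielded colliders (Verma and Pearl, 1991). For MAGs, some shielded colliders matter as well. Ali et al. (2005, 2009) select these by a recursion: unshielded triples have order zero, and a discriminating path whose colliders have order confers order on one further triple. Ali et al. (2005) build on this to construct the joined graph, which records the arrowheads shared by a whole class.

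Markov equivalence of MAGs can be tested in polynomial time, and it is natural to expect that the colliders with order can be listed as quickly. The known algorithms do not establish this. The test of Ali et al. (2009, Appendix) follows walks rather than paths, and is proved only to find a superset of the colliders with order. Claassen and Bucur (2022) work with a local reformulation of the recursion. Zhao et al. (2005), Hu and Evans (2020) and Wienöbst et al. (2022) give criteria that avoid order altogether.

In this paper we study the hierarchy of orders itself. We show that, unless P = NP, no polynomial-time procedure lists exactly the colliders with order. We also show that the hierarchy can have cubically many levels, whether it is built from paths or from walks. These results do not affect the correctness of the equivalence tests above.

Section 2 collects definitions and known results. Section 3 introduces a family of MAGs in which discriminating paths are easy to follow. Section 4 uses this family to prove the results on hardness and depth. Section 5 determines how much of the hierarchy is needed, and describes the joined graph without it.

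## 2 BACKGROUND

### 2.1 MAXIMAL ANCESTRAL GRAPHS

Two vertices are joined by at most one edge, which is undirected, directed ($\to$) or bi-directed ($\leftrightarrow$). We write $a *\!\!\to b$ for an edge with an arrowhead at $b$. If $a\to b$ then $a$ is a *parent* of $b$, and if $a\leftrightarrow b$ then $a$ is a *spouse* of $b$. The vertices of a *path* are distinct. A non-endpoint of a path is a *collider* if both of its edges on the path have an arrowhead at it. A *collider path* is one on which every non-endpoint is a collider.

**Definition 2.1** *A graph is* ancestral *if $a *\!\!\to b$ implies that $b$ is not an ancestor of $a$ and that $b$ meets no undirected edge. An* inducing path *is a collider path on which every non-endpoint is an ancestor of an endpoint. A* MAG *is an ancestral graph with no inducing path between non-adjacent vertices.*

On an inducing path between non-adjacent vertices, the vertex next to one endpoint is not an ancestor of that endpoint. It is therefore an ancestor of the other endpoint.

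Two MAGs are *Markov equivalent* if they have the same m-separations. We write $[\mathcal G]$ for the class of $\mathcal G$, and $n$ for the number of vertices.

### 2.2 TRIPLES WITH ORDER

A *triple* is a path with three vertices. As in Ali et al. (2009), a triple and its reverse are treated alike. A triple is *unshielded* if its ends are not adjacent, and is called a collider if its middle vertex is one.

**Definition 2.2** *A path $\langle x,q_1,\dots,q_p,b,y\rangle$ with $p\ge1$ is* discriminating *for the triple $\langle q_p,b,y\rangle$ if $x$ is not adjacent to $y$ and each $q_i$ is a collider on the path and a parent of $y$. Its* supporting colliders *are the $p$ triples centred at $q_1,\dots,q_p$.*

If $b$ is a collider on such a path then $q_p\leftrightarrow b\leftrightarrow y$, since $y\to b$ would make $q_p$ an ancestor of its spouse $b$. If $b$ is not a collider then $b\to y$ (Ali et al., 2005, Lemma 3.2).

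**Definition 2.3** *Unshielded triples have* order $0$. *A triple has order $i+1$ if it has no smaller order and it has a discriminating path whose supporting colliders all have order at most $i$. A triple* has order *if it has order $i$ for some $i$.*

**Theorem 2.1** *(Ali et al., 2009) Two MAGs are Markov equivalent if and only if they have the same adjacencies and the same colliders with order.*

**Theorem 2.2** *(Spirtes and Richardson, 1997) Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders and, whenever a path is discriminating for a triple in both graphs, that triple is a collider in both or in neither.*

We also use a relaxed notion. A *discriminating walk* is defined as in Definition 2.2, except that the $q_i$ may repeat, provided any three consecutive vertices are distinct. Using walks in Definition 2.3 defines the *weak order* of a collider. A collider with order has weak order, and its weak order is at most its order. Weak orders can be computed in polynomial time, one level at a time, by searching over pairs of consecutive vertices.

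The ends of a collider with weak order are either non-adjacent or joined by a directed edge.

### 2.3 JOINED GRAPHS

Let $[a,b]$ denote the arrowhead at $b$ on an edge $a *\!\!\to b$. It is *invariant* if it occurs in every member of $[\mathcal G]$. The joined graph $\sup[\mathcal G]$ has the adjacencies of $\mathcal G$ and exactly the invariant arrowheads.

Part (a) of the next theorem is what we need from the soundness and arrowhead completeness of the orientation rules, numbered as in Zhang (2008). Part (b) says that $\sup[\mathcal G]$ is balanced. All configurations are read in $\mathcal G$.

**Theorem 2.3** *(Ali et al., 2005; Zhang, 2008)*

*(a) The invariant arrowheads can be listed so that each has one of the following forms.*

- *(R0) An arrowhead at the middle vertex of an unshielded collider.*
- *(R1) $[b,a]$, where $b\to a$, $[c,b]$ is earlier, and $c$ is not adjacent to $a$.*
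- *(R2) $[a,c]$, where either $a\to b$ and $[b,c]$ is earlier, or $b\to c$ and $[a,b]$ is earlier.*
- *(R3) $[a,b]$, where $\langle u,b,u'\rangle$ is an unshielded collider and $\langle u,a,u'\rangle$ is a non-collider.*
- *(R4) For a discriminating path $\langle x,\dots,q,b,y\rangle$ with $[b,q]$ earlier: the arrowhead $[b,y]$ or, if $b$ is a collider on the path, $[q,b]$ or $[y,b]$.*

*Every arrowhead of the form (R0) or (R3) is invariant.*

*(b) If $[c,b]$ is invariant and $a$ is adjacent to both $b$ and $c$, then at least one of $[a,b]$ and $[c,a]$ is an invariant arrowhead.*

## 3 TWO-LEVEL GRAPHS

In a nearly complete graph there are few unshielded triples, so a discriminating path with order has little freedom. We therefore specify our graphs mainly by their missing edges.

**Definition 3.1** *A* two-level graph *is specified by:*

- *disjoint vertex sets $X$ and $Y$, and an undirected graph $F$ on $X$;*
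- *for each $y\in Y$, a set of* predecessors *in $Y\setminus\{y\}$;*
- *for each $y\in Y$, disjoint sets $P(y),N(y)\subseteq X$, with union $A(y)$.*

*We require that*

$$P(y')\subseteq A(y)\quad\text{whenever } y' \text{ is a predecessor of } y. \tag{1}$$

*There is an edge $z\to y$ for each $z\in P(y)$. There is no edge between $F$-neighbours, between $y$ and a vertex of $N(y)$, or between $y$ and a predecessor of $y$. Every other pair is joined by a bi-directed edge.*

Thus $X\setminus A(y)$ is the set of spouses of $y$ in $X$.

**Lemma 3.1** *Every two-level graph is a MAG.*

**Proof**: There are no undirected edges and no directed paths with two edges, so the graph is ancestral.

Suppose that an inducing path joins non-adjacent vertices $y$ and $y'$. Each endpoint has an ancestor other than itself, so both lie in $Y$. We may assume that $y'$ is a predecessor of $y$. The vertex $z$ next to $y$ is an ancestor of $y'$, so $z\in P(y')$. Since $z$ is a collider and has no parents, it is a spouse of $y$. This contradicts (1). □

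Call a discriminating walk *admissible* if all its supporting colliders have weak order. This includes every discriminating path whose supporting colliders have order. We shall read admissible walks backwards.

**Lemma 3.2** *In a two-level graph, let $\langle z_1,z_0,y\rangle$ be a collider with $z_1\in P(y)$ and $z_0\in X$. Let $\langle z_{p+1},z_p,\dots,z_1,z_0,y\rangle$ be an admissible walk for it. For each $1\le h\le p$, one of the following holds.*

*(i) $z_{h+1}\in A(y)$, and $z_{h+1}$ is an $F$-neighbour of $z_{h-1}$ but not of $z_h$. In this case $h=p$ if and only if $z_{h+1}\in N(y)$.*

*(ii) $h=p$, and $z_{h+1}$ is a predecessor $y'$ of $y$ with $z_{h-1}\in A(y')$ and $z_h\notin A(y')$.*

**Proof**: The vertices $z_1,\dots,z_p$ lie in $P(y)$, and $z_{p+1}$ is not adjacent to $y$.

Suppose that $z_{h+1}\in X$. Then $z_{h+1}\in A(y)$. The collider $\langle z_{h+1},z_h,z_{h-1}\rangle$ has weak order, and $X$ contains no directed edge, so this collider is unshielded. This gives (i).

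Suppose that $z_{h+1}=y'\in Y$. Then $h=p$ and $y'\leftrightarrow z_h$, so $z_h\in P(y)\setminus A(y')$. By (1), $y$ is not a predecessor of $y'$. The two are not adjacent, so $y'$ is a predecessor of $y$. Finally, $y'$ and $z_{h-1}$ are the ends of a collider with weak order, so they are not spouses. This gives (ii). □

So the even and odd positions of an admissible walk trace two walks in $F$, which advance alternately.

## 4 THE HIERARCHY OF ORDERS

### 4.1 RECOGNIZING TRIPLES WITH ORDER

Finding a path that avoids prescribed pairs of consecutive edges is NP-complete (Szeider, 2003). In our setting the excluded pairs cannot be prescribed freely, since they are determined by the graph. We use one of the two walks in $F$ to measure the length of the other.

**Theorem 4.1** *Deciding whether a given triple in a MAG has order is NP-complete. This holds even for colliders that have either order one or no order.*

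**Proof**: A certificate is a list of distinct triples ending in the given one. Each is either unshielded, or comes with a discriminating path whose supporting colliders appear earlier. The list has fewer than $n^3$ entries, so the problem is in NP.

Let $K$ be an undirected graph with $k$ vertices, one of which is $q$. It is NP-complete to decide whether $K$ has a Hamiltonian path starting at $q$ (Garey and Johnson, 1979). Let $F$ be the disjoint union of $K$ and a path $b_0-b_1-\dots-b_k$. Put $Y=\{y\}$ and

$$P(y)=V(K)\cup\{b_1,\dots,b_{k-1}\},\qquad N(y)=\{b_k\}.$$

In the resulting two-level graph, $\langle q,b_0,y\rangle$ is a shielded collider.

Suppose that it has order, and apply Lemma 3.2 to a path that shows this. Case (ii) cannot occur. Since the vertices are distinct, $z_{2i}=b_i$ for each $i$, and $z_1,z_3,\dots$ is a path in $K$ starting at $q$. The sequence stops only at $z_{2k}=b_k$. Hence $z_1,z_3,\dots,z_{2k-1}$ is a Hamiltonian path.

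Conversely, let $q=a_1,\dots,a_k$ be a Hamiltonian path of $K$. Then

$$\langle b_k,a_k,b_{k-1},a_{k-1},\dots,b_1,a_1,b_0,y\rangle$$

is a discriminating path whose supporting colliders are unshielded. So the triple has order one. □

The same construction gives a small graph on which paths and walks disagree.

**Corollary 4.1** *There is a MAG with seven vertices in which a collider has weak order but has no order.*

**Proof**: Let $F$ consist of an edge $q-q'$ and a path $b_0-b_1-b_2-b_3$. Put $Y=\{y\}$, $P(y)=\{q,q',b_1,b_2\}$ and $N(y)=\{b_3\}$. The walk $\langle b_3,q,b_2,q',b_1,q,b_0,y\rangle$ gives $\langle q,b_0,y\rangle$ weak order one. As above, a path would need three distinct vertices from $\{q,q'\}$. □

### 4.2 THE LARGEST ORDER

**Theorem 4.2** *Let $\omega(n)$ be the largest order of a triple in a MAG with $n$ vertices. Then*

$$\Big(\frac1{324}-o(1)\Big)n^3\le\omega(n)\le\binom n3+1 .$$

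*More precisely, for all $m,r\ge2$ there is a two-level graph with $8m+3r+7$ vertices containing a collider whose order and weak order both equal $4rm(m+1)+1$.*

The construction produces a long sequence of colliders $\langle q,b,y\rangle$, each supporting the next. The vertices $b$ and $y$ move around cycles of lengths $4m$ and $4m+4$, so the pair returns to its start only after

$$L=4m(m+1)$$

steps. Once in each such period, a detour replaces $q$ by the next of $r$ vertices. The main task is to rule out shortcuts.

**Proof**: There are four steps.

I. *The upper bound.* A triple of order $i\ge2$ has a supporting collider of order exactly $i-1$. So there are colliders of each of the orders $1,\dots,i-1$. A collider of positive order has the form $q\leftrightarrow b\leftrightarrow y$ with $q\to y$, and is therefore determined by its set of vertices. Hence $i-1\le\binom n3$.

II. *The graph.* The set $X$ consists of

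$$Q=\{q_1,\dots,q_r\},\qquad W=\{w_0,\dots,w_{r-1}\},\qquad b_j\ (j\in\mathbb Z_{4m}),\qquad c,\ c',\ d .$$

Write $B_s=\{b_j: j\equiv s \pmod 4\}$. The graph $F$ is the union of:

- the path $w_0-q_1-w_1-q_2-\dots-w_{r-1}-q_r$;
- the cycle with edges $b_j-b_{j+1}$;
- the path $b_{-2}-c-c'-d-b_0$;
- the edges $w_i-b_{-2}$ and $w_i-d$ for $1\le i\le r-1$.

The set $Y$ consists of $y_t$ $(t\in\mathbb Z_{4m+4})$, $u_1,\dots,u_{r-1}$ and $v$, with the following data.

| vertex | predecessors | $P$ | $N$ |
|---|---|---|---|
| $y_t\ne y_1$ | $y_{t-1}$ | $Q\cup B_{t-1}$ | $B_{t-2}$ |
| $y_1$ | $y_0,\ v$ | $Q\cup B_0$ | $B_3\cup\{d\}$ |
| $u_i$ | $y_{-2}$ | $Q\cup\{b_{-2},c,c',w_i\}$ | $B_1$ |
| $v$ | $u_1,\dots,u_{r-1}$ | $Q\cup\{d\}$ | $W\cup\{b_{-2},c,c'\}$ |

Condition (1) holds in each row, so this is a MAG. It has $8m+3r+7$ vertices.

For $1\le l\le r$ we assign a value $\varphi$ to the following shielded colliders.

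| collider | range | $\varphi$ |
|---|---|---|
| $U(l,i)=\langle q_l,d,u_i\rangle$ | $1\le i<r$ | $(l-1)L$ |
| $V(l,j)=\langle q_l,b_j,v\rangle$ | $b_j\in B_0$ | $(l-1)L+1$ if $b_j=b_0$, otherwise $\infty$ |
| $T(l,t)=\langle q_l,b_t,y_t\rangle$ | $1\le t\le L$ | $(l-1)L+t+1$ |
| $Z(l,z)=\langle q_l,z,y_{-2}\rangle$ | $z\in\{c',w_1,\dots,w_{r-1}\}$, adjacent to $q_l$ | $\infty$ |

III. *$T(r,L)$ has order at most $rL+1$.* The following paths are discriminating. On each, all supporting colliders after the first are unshielded.

| path | first collider | discriminated collider |
|---|---|---|
| $\langle w_0,d,q_1,b_0,v\rangle$ | unshielded | $V(1,0)$ |
| $\langle v,b_0,q_l,b_1,y_1\rangle$ | $V(l,0)$ | $T(l,1)$ |
| $\langle y_{t-1},b_{t-1},q_l,b_t,y_t\rangle$, $t\ge2$ | $T(l,t-1)$ | $T(l,t)$ |
| $\langle y_{-2},b_{-2},q_i,c,w_i,c',q_{i+1},d,u_i\rangle$ | $T(i,L-2)$ | $U(i+1,i)$ |
| $\langle u_i,d,q_{i+1},b_0,v\rangle$ | $U(i+1,i)$ | $V(i+1,0)$ |

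The first row gives $V(1,0)$ order one, and in each other row $\varphi$ increases by one. By induction, $T(r,L)$ has order at most $\varphi(T(r,L))=rL+1$.

IV. *If a listed collider $C$ has weak order, then its weak order is at least $\varphi(C)$.* We show that, for every admissible walk for $C$, either $\varphi(C)\le1$, or the first supporting collider $C'$ is listed and satisfies $\varphi(C')\ge\varphi(C)-1$. The claim then follows by induction on weak order.

Apply Lemma 3.2, with $z_1=q_l$. Since $Q\subseteq A(y')$ for every $y'\in Y$, case (ii) never occurs when $z_h\in Q$. In particular, $z_2$ is always given by case (i).

*Case $C=Z(l,z)$.* Here $A(y_{-2})=Q\cup B_0\cup B_1$. The vertex $c'$ has no $F$-neighbour in this set. If $z=w_i$, then $z_2\in Q$, so $z_3$ must be an $F$-neighbour of $q_l$. These lie in $W$, which is disjoint from $A(y_{-2})$. So there is no admissible walk.

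*Case $C=V(l,j)$.* A vertex $b_j\in B_0$ has an $F$-neighbour in $A(v)$ only if $b_j=b_0$, and then $z_2=d$. If $z_3$ is given by (i), it is an $F$-neighbour of $q_l$ but not of $d$. Then $z_3=w_0$, so $l=1$ and $\varphi(C)=1$. Otherwise $z_3$ is some $u_i$, and $C'=U(l,i)$.

*Case $C=T(l,t)$.* The only $F$-neighbour of $b_t$ in $A(y_t)$ is $b_{t-1}$. Indeed, $b_{t+1}$, $c$ and the $w_i$ lie outside $A(y_t)$. Also $d\in A(y_t)$ requires $t\equiv1\pmod 4$, and then $b_t\ne b_0$. So $z_2=b_{t-1}$. As $W$ is disjoint from $A(y_t)$, the vertex $z_3$ is a predecessor of $y_t$.

If $z_3=y_{t-1}$, then $C'$ is $T(l,t-1)$, or $T(l,L)$ when $t=1$. If $z_3=v$, then $y_t=y_1$ and $C'=V(l,t-1)$. This has $\varphi(C')=\infty$ unless $b_t=b_1$ too. In that event $t\equiv1\pmod L$, so $t=1$ and $\varphi(C')=\varphi(C)-1$.

*Case $C=U(l,i)$.* The $F$-neighbours of $d$ in $A(u_i)$ are $c'$ and $w_i$, so $z_2$ is one of these. If $l\notin\{i,i+1\}$, then $q_l$ has no $F$-neighbour in $A(u_i)$. Hence $z_3=y_{-2}$ and $C'=Z(l,z_2)$.

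If $l\in\{i,i+1\}$, then $w_i$ is an $F$-neighbour of $z_1$, so $z_2=c'$. Write $q$ for either of $q_i,q_{i+1}$. Starting from the pair $(q,c')$, Lemma 3.2 allows only the following continuations.

| $(z_{h-1},z_h)$ | $(q,c')$ | $(c',w_i)$ | $(w_i,c)$ | $(c,q)$ | $(q,b_{-2})$ |
|---|---|---|---|---|---|
| $z_{h+1}$ | $w_i$ or $y_{-2}$ | $c$ | $q$ | $c'$ or $b_{-2}$ | $y_{-2}$ |

So $C'$ is $Z(l',c')$ or $T(l',L-2)$, for some $l'\in\{i,i+1\}$. Since $l'\ge l-1$, we have $\varphi(C')\ge l'L-1\ge\varphi(C)-1$. This proves IV.

By III and IV, the order and the weak order of $T(r,L)$ both equal $rL+1$. Taking $m\sim n/12$ and $r\sim n/9$, and adding isolated vertices as needed, gives the lower bound on $\omega(n)$. □

### 4.3 APPROXIMATING THE ORDER

Combining the two constructions shows that the order is hard to approximate over nearly its whole range.

**Theorem 4.3** *Given a collider that is known to have order, in a MAG with $n$ vertices, it is NP-hard to distinguish order one from order greater than $n^3/600$.*

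**Proof**: Let $K$ be an undirected graph with $k\ge30$ vertices, one of which is $s$. Start from the graph of Theorem 4.2 with $m=r=k$.

Add to $F$ a copy of $K$ and a path $e_0-e_1-\dots-e_{k+1}$, and call their vertices *new*. In $F$, join $s$ to $q_r$, and join every new vertex to $b_0$. Add a vertex $y^*$ to $Y$, with single predecessor $y_0$ and

$$P(y^*)=Q\cup\{b_0\}\cup V(K)\cup\{e_1,\dots,e_k\},\qquad N(y^*)=B_3\cup\{e_{k+1}\}.$$

The other data are unchanged, and (1) still holds. By Lemma 3.2, no added vertex lies on an admissible walk for a collider listed in Theorem 4.2. So $T(r,L)=\langle q_r,b_0,y_0\rangle$ still has order $rL+1$.

Consider an admissible path for $C=\langle q_r,e_0,y^*\rangle$. Then $z_2$ is $b_0$ or $e_1$, and the only $F$-neighbour of $q_r$ in $A(y^*)$ is $s$.

If $z_2=b_0$, then $z_3\ne s$, because $s$ is an $F$-neighbour of $b_0$. So the path is $\langle y_0,b_0,q_r,e_0,y^*\rangle$. This path is always discriminating, and its supporting colliders have orders $rL+1$ and $0$.

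Suppose that $z_2=e_1$. The collider $\langle q_r,e_1,y_0\rangle$ has no weak order, because $e_1$ has no $F$-neighbour in $A(y_0)$. So $z_3=s$. Whenever $z_{h-1}$ and $z_h$ are new, so is $z_{h+1}$: case (ii) fails, $b_0$ is an $F$-neighbour of $z_h$, and $q_r$ has been used. As in Theorem 4.1, the even positions run through $e_0,\dots,e_{k+1}$, and $z_3,z_5,\dots,z_{2k+1}$ is a Hamiltonian path of $K$ starting at $s$. Conversely, any such Hamiltonian path gives a discriminating path for $C$ with unshielded supporting colliders.

Thus $C$ has order one if $K$ has a Hamiltonian path starting at $s$, and order $4k^2(k+1)+2$ otherwise. Here $n=13k+10$, so the latter exceeds $n^3/600$. □

## 5 CONSTRUCTING $\sup[\mathcal G]$ WITHOUT ORDER

### 5.1 THE ORDERS THAT ARE NEEDED

The next proof adapts the argument by which Ali et al. (2009) assign orders along minimal m-connecting paths. We apply it to the minimal collider paths of Zhao et al. (2005), and count the levels used.

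**Lemma 5.1** *If $b$ is a collider on a discriminating path $\langle x,\dots,b,y\rangle$ in a MAG, then some collider $\langle z,b,y\rangle$ has order at most $n-3$.*

**Proof**: Let $\mu=\langle v_0,\dots,v_k\rangle$ be a shortest subsequence of the path that is a collider path from $x$ to $y$. Then $k\ge2$. Also $v_{k-1}=b$, since the other candidates are parents of $y$.

By minimality, every chord of $\mu$ has a tail at some non-endpoint of $\mu$. That vertex has an arrowhead on $\mu$, so the chord is directed out of it.

Let $C_i=\langle v_{i-1},v_i,v_{i+1}\rangle$ be shielded, and suppose that $v_{i-1}\to v_{i+1}$, so that $i\ge2$. Let $j\ge1$ be least such that $v_j,\dots,v_{i-1}$ are all parents of $v_{i+1}$. A chord between $v_{j-1}$ and $v_{i+1}$ would have to be $v_{i+1}\to v_{j-1}$. This would make $v_j$ an ancestor of $v_{j-1}$, although $v_{j-1}*\!\!\to v_j$. Hence $\langle v_{j-1},\dots,v_{i+1}\rangle$ is discriminating for $C_i$. Say that $i$ *depends on* $j,\dots,i-1$. If instead $v_{i+1}\to v_{i-1}$, then by symmetry $i$ depends on an interval of indices beginning at $i+1$.

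Suppose that $h<i$ depend on each other. Then $v_h,\dots,v_{i-1}$ are parents of $v_{i+1}$, and $v_{h+1},\dots,v_i$ are parents of $v_{h-1}$. So $\langle v_{h-1},\dots,v_{i+1}\rangle$ is an inducing path, and its ends are joined by a directed chord. If $v_{h-1}\to v_{i+1}$, then $v_i$ is an ancestor of $v_{i+1}$, contradicting the arrowhead at $v_i$. The other direction is symmetric.

Now suppose that dependence has a cycle, and take a shortest one. Let $i$ be its largest index, where $h$ depends on $i$ and $i$ depends on $h'$. If $h'\le h$, then $h$ and $i$ depend on each other. If $h<h'$, then $h$ depends on $h'$ and the cycle can be shortened. Both are impossible.

So dependence is acyclic on the $k-1$ colliders of $\mu$. Each of them therefore has order at most $k-2\le n-3$. □

**Theorem 5.1** *Two MAGs on $n\ge4$ vertices with the same adjacencies are Markov equivalent if and only if every collider of order at most $n-3$ in either graph is a collider in the other. The bound $n-3$ cannot be lowered.*

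**Proof**: Necessity follows from Theorem 2.1.

For sufficiency, note that the unshielded colliders agree. Suppose that $\langle x,\dots,b,y\rangle$ is discriminating in both graphs and that $b$ is a collider on it in one. By Lemma 5.1, the other graph has $y*\!\!\to b$, so $b$ is a collider there too. Theorem 2.2 now applies.

For sharpness, let $\mathcal G$ have edges $v_1\leftrightarrow\dots\leftrightarrow v_n$, and $v_i\to v_j$ for $2\le i\le j-2$. Let $\mathcal G'$ have $v_{n-1}\to v_n$ in place of $v_{n-1}\leftrightarrow v_n$. Both graphs are ancestral. Both are maximal, because every non-adjacent pair contains $v_1$, which has no parents. By Theorem 2.2 they are not equivalent.

Every collider of $\mathcal G'$ is a collider of $\mathcal G$. The remaining colliders of $\mathcal G$ have the form $\langle z,v_{n-1},v_n\rangle$ and are shielded. Such a collider can have order only if $z\leftrightarrow v_{n-1}$, that is, if $z=v_{n-2}$. For $j\ge4$, the only discriminating path for $\langle v_{j-2},v_{j-1},v_j\rangle$ is $\langle v_1,\dots,v_j\rangle$. By induction this collider has order $j-3$. □

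### 5.2 INVARIANT ARROWHEADS AS A REACHABLE SET

Since $\sup[\mathcal G]$ is balanced, the side conditions of the orientation rules can be read from $\mathcal G$ itself. Each inference then needs only one earlier arrowhead. A different reduction of the rules, in terms of minimal conditional independences, is due to Claassen and Heskes (2011).

**Definition 5.1** *The* arrowhead graph *of $\mathcal G$ is the directed graph whose nodes are the arrowheads of $\mathcal G$. For distinct $a,b,c$, it has an arc from $[c,b]$:*

- *(M1) to $[a,b]$, if $a$ and $c$ are joined by an edge with a tail at $a$;*
- *(M2) to $[b,a]$, if $b\to a$ and $a$ is not adjacent to $c$;*
- *(M3) to $[c,a]$, if $b\to a$ and $a$ is adjacent to $c$.*

*A* seed *is an arrowhead of the form (R0) or (R3), or an arrowhead $[y,b]$ such that $b$ is a collider on some discriminating path $\langle x,\dots,b,y\rangle$.*

The last kind of seed makes no reference to order. It also underlies the equivalence criterion of Wienöbst et al. (2022).

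**Theorem 5.2** *An arrowhead of a MAG $\mathcal G$ belongs to $\sup[\mathcal G]$ if and only if it is reachable from a seed in the arrowhead graph.*

**Proof**: Seeds are invariant by Theorem 2.3(a), Lemma 5.1 and Theorem 2.1.

Let $[c,b]$ be invariant. In (M1) there is no arrowhead $[c,a]$, and in (M3) there is no arrowhead $[a,b]$. In both cases Theorem 2.3(b) shows that the target is invariant. In (M2), the triple $\langle c,b,a\rangle$ is an unshielded non-collider with $c*\!\!\to b$ in every member of the class. So every member contains $b\to a$.

For the converse, use induction along the list in Theorem 2.3(a). Forms (R0) and (R3) are seeds. Form (R1) is reached by (M2). The two cases of (R2) are reached by (M1) and (M3), respectively. In (R4) we have $q\to y$, so $[b,y]$ is reached from $[b,q]$ by (M3). If $b$ is a collider, then $[y,b]$ is a seed, and $[q,b]$ is reached from it by (M1). □

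Recall that NL is nondeterministic logarithmic space, and that reachability in DAGs is NL-complete. Problems in NL can be solved in polylogarithmic parallel time with polynomially many processors (Papadimitriou, 1994).

**Corollary 5.1** *Deciding whether a given arrowhead of a MAG is invariant is NL-complete.*

**Proof**: Arcs, and seeds of the forms (R0) and (R3), are defined by conditions on at most four vertices. To verify a remaining seed $[y,b]$, follow bi-directed edges from $b$ through parents of $y$, until reaching a parent $q$ with $x*\!\!\to q$ for some $x$ not adjacent to $y$. Repeated vertices can be cut out of such a walk. So Theorem 5.2 places the problem in NL.

For hardness, let $\mathcal D$ be a DAG with vertices $s$ and $t$. Add a vertex $x$ with $x\to s$, and a vertex $c$ with $c\leftrightarrow a$ for every vertex $a$ of $\mathcal D$. The result is ancestral. An inducing path between non-adjacent vertices has at least two non-endpoints, and consecutive non-endpoints are spouses. One of them would be $c$, which has no children. So the graph is a MAG.

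The vertex $c$ has no parents and no tails, and its only non-neighbour is $x$. Hence the only seed of the form $[c,a]$ is $[c,s]$. The only arcs into $[c,a]$ are those from $[c,b]$ with $b\to a$ in $\mathcal D$. So $[c,t]$ is invariant exactly when $t$ is reachable from $s$ in $\mathcal D$. □

## 6 CONCLUSIONS

The colliders with order determine a Markov equivalence class, but they are harder to compute than the class requires. Recognizing them is NP-complete, and their hierarchy can have $\Theta(n^3)$ levels. Both facts hold for graphs with no undirected edges and no directed path of length two. Allowing walks restores polynomial time, but changes the set of colliders and leaves the cubic depth in place. In contrast, orders up to $n-3$ decide equivalence, and the joined graph can be obtained by reachability.

Our constructions are dense. We do not know whether order remains hard to recognize in graphs of bounded degree. The constant in Theorem 4.2, which lies between $1/324$ and $1/6$, also remains to be determined.

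## References

Ali, R. A., T. S. Richardson, and P. Spirtes (2009). Markov equivalence for ancestral graphs. *Annals of Statistics 37*, 2808–2837.

Ali, R. A., T. S. Richardson, P. Spirtes, and J. Zhang (2005). Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.1365.

Claassen, T. and I. G. Bucur (2022). Greedy equivalence search in the presence of latent confounders. In *Proceedings of the 38th Conference on Uncertainty in Artificial Intelligence*.

Claassen, T. and T. Heskes (2011). A logical characterization of constraint-based causal discovery. In *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence*.

Garey, M. R. and D. S. Johnson (1979). *Computers and Intractability*. W. H. Freeman.

Hu, Z. and R. Evans (2020). Faster algorithms for Markov equivalence. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*.

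Papadimitriou, C. H. (1994). *Computational Complexity*. Addison-Wesley.

Richardson, T. S. and P. Spirtes (2002). Ancestral graph Markov models. *Annals of Statistics 30*, 962–1030.

Spirtes, P. and T. S. Richardson (1997). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *Proceedings of the 6th International Workshop on Artificial Intelligence and Statistics*.

Szeider, S. (2003). Finding paths in graphs avoiding forbidden transitions. *Discrete Applied Mathematics 126*, 261–273.

Verma, T. and J. Pearl (1991). Equivalence and synthesis of causal models. Technical Report R-150, Cognitive Systems Laboratory, UCLA.

Wienöbst, M., M. Bannach, and M. Liśkiewicz (2022). A new constructive criterion for Markov equivalence of MAGs. In *Proceedings of the 38th Conference on Uncertainty in Artificial Intelligence*.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence 172*, 1873–1896.

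Zhao, H., Z. Zheng, and B. Liu (2005). On the Markov equivalence of maximal ancestral graphs. *Science in China Series A 48*, 548–562.
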